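# Discounted Normalization for Cyclic Arguments in Bayesian Knowledge-Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos and Santos proved that in a locally normalized Bayesian knowledge-base, the values of mutually incompatible acyclic inferences sum to at most one. We extend their theorem to arguments that contain cycles and to rules that are not mutually exclusive. Each argument receives a structural discount, equal to one when it is acyclic. For every finite, locally normalized knowledge-base, a single joint distribution gives every argument at least its discounted value.

Suppose there are $n$ variables with at most $q$ states each, and the cycles of each argument can be cut at $k\le(1-1/q-\varepsilon)n$ nodes, with $\varepsilon>0$ fixed. The largest possible undiscounted total is then $\binom nk(q-1)^k$, up to an exponentially small relative error. For binary variables, mutually exclusive rules and fixed $k\ge2$, we lower the bound to $(2/3+o(1))\binom nk$, which is sharp for $k=2$.

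**Keywords:** Knowledge Representation, Uncertainty, Cyclic Knowledge, Normalization, Feedback Sets

## 1 Introduction

Probabilistic rules are usually collected and checked one variable at a time, but they are used in long chains. A representation is only dependable if the local checks control the numbers attached to these chains. Feedback makes this difficult, since a product of conditional probabilities around a cycle need not define a distribution [1].

The Bayesian knowledge-bases (abbrev. BKBs) of Santos and Santos [9] come with such a guarantee. Their Key Theorem 2.3 says that, under local normalization, mutually incompatible inferences have total value at most one. Their Key Theorem 2.4 is the conditional form. Later work developed independence semantics [11], the reading of weights as conditional probabilities [10], marginals and sampling in BKBs with cycles [8], and structure learning [12]. To our knowledge, all of this work requires each individual inference to be acyclic. A state in which several facts sustain one another, with no acyclic derivation, is left out.

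Two combinatorial results address such states when all rules are certain. Meshulam [6] bounded the size of a family of subgrids none of which is covered by the others; see also Ellis [3]. Paturi, Pudlák and Zane [7] bounded the number of isolated solutions of a formula with short clauses. We borrow their idea of visiting variables in random order and guessing only those that are not forced. Neither result treats uncertain rules. For binary variables, uncertain rules can be rounded at random to certain ones, but we will see that this fails once a variable has three states.

In this paper, we remove both acyclicity and mutual exclusion from the theorem of Santos and Santos. Call an inference that may contain cycles an *argument*, and write $e^{-\omega(h)}$ for the product of the rule probabilities in an argument $h$. For any finite, locally normalized system of rules and any family $H$ of mutually incompatible arguments, we prove

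$$\sum_{h\in H}\gamma(h)\,e^{-\omega(h)}\le1 .$$

The discount $\gamma(h)$ is positive and depends only on the graph of $h$ and the ranges of its variables. It equals one for acyclic $h$, so the original terms keep their full size and the cyclic terms fit under the same bound. It follows that the bounds of [6] and [7] hold for uncertain rules and incomplete arguments. We also show that, for binary variables, the mutual exclusion required in [9] improves the leading constant in Meshulam's bound.

Section 2 defines arguments and estimates their discounts. Section 3 constructs the joint distribution and proves normalization. Section 4 examines sharpness and the effect of mutual exclusion, and Section 5 states what remains open.

## 2 Foundations

We use the graphical language of [9], with its mutual exclusion requirement made optional.

DEFINITION 2.1. *A* rule-graph *is a triple $K=(G,w,\pi)$ where*

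- *$G=(I\cup S,E)$ is a finite directed bipartite graph on* I-nodes *$I$ and* S-nodes *$S$, in which each S-node has exactly one outgoing edge,*
- *$w$ is a function from $S$ to $[0,\infty]$, and*
- *$\pi$ is a partition of $I$ into* cells.

A cell stands for a variable, its I-nodes for the states of that variable, and an S-node for a rule.

NOTATION. The successor of an S-node $b$ is its *head*. Its immediate predecessors are its *conditions* and form the set $D_b$. We put $p(b)=e^{-w(b)}$. The cell containing an I-node $a$ is $\sigma_a$.

Two I-nodes *conflict* if they are distinct and lie in the same cell. A set of I-nodes is *consistent* if no two of them conflict, and *complete* if it is consistent and meets every cell. Two sets are *compatible* if their union is consistent. Two S-nodes are *mutually exclusive* if a condition of one conflicts with a condition of the other.

DEFINITION 2.2 ([9]). *A rule-graph is a* knowledge-graph *if the head and conditions of each S-node form a consistent set, and distinct S-nodes with the same head are mutually exclusive.*

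NOTATION. For a consistent set $A$ and an I-node $a$, let $c_a(A)$ be the largest $p(b)$ among S-nodes $b$ with head $a$ and $D_b\subseteq A$. If there is none, $c_a(A)=0$. Note that $c_a(A)$ is non-decreasing in $A$.

DEFINITION 2.3. *$K$ is* locally normalized *if $\sum_{a\in\sigma}c_a(A)\le1$ for every cell $\sigma$ and every consistent set $A$.*

Definition 2.15 of [9] requires $\sum p(b)\le1$ over any set of pairwise non-exclusive S-nodes with heads in one cell. In a knowledge-graph, these are exactly the sets whose heads are distinct nodes of one cell and whose conditions have a consistent union. Hence the two definitions agree on knowledge-graphs.

DEFINITION 2.4. *An* argument *$r$ consists of a consistent set $I_r$ and, for each $a\in I_r$, one S-node $b_a$ with head $a$ and $D_{b_a}\subseteq I_r$. We regard it as the subgraph of $G$ on these nodes. Its* weight *is $\omega(r)=\sum_{a\in I_r}w(b_a)$ and its* value *is $e^{-\omega(r)}$. Two arguments are* incompatible *if their sets of I-nodes are.*

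An argument need not be complete, and it may be empty. By Theorem 2.1 of [9], the inferences over a knowledge-graph are precisely its acyclic arguments.

DEFINITION 2.5. *A* cutset *of $r$ is a set $F\subseteq I_r$ that meets every directed cycle of $r$. The least size of a cutset is $\tau(r)$.*

If $F$ is a cutset, then $I_r$ can be listed with $F$ first and every other node $a$ after all of $D_{b_a}$.

NOTATION. For $A\subseteq I_r$, let $\mathrm{cl}_r(A)$ be the least subset of $I_r$ that contains $A$ and contains $a$ whenever it contains $D_{b_a}$. Thus $\mathrm{cl}_r(F)=I_r$ for every cutset $F$.

DEFINITION 2.6. *Let $A_0\subseteq I_r$ and let $\prec$ be a linear order on $I_r$. A node $a\in I_r$ is* unforced *if*

$$a\notin\mathrm{cl}_r\big(A_0\cup\{a'\in I_r:a'\prec a\}\big).$$

*The* discount *of $r$ given $A_0$ is*

$$\gamma(r\mid A_0)=\mathbb E\prod_{a\text{ unforced}}\frac1{|\sigma_a|},$$

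*where $\prec$ is uniformly random. We write $\gamma(r)$ for $\gamma(r\mid\emptyset)$.*

The discount does not depend on the weights or on any rule outside $r$. Clearly $0<\gamma(r)\le\gamma(r\mid A_0)\le1$. If $A_0$ is a cutset, no node is unforced, which gives the following.

PROPOSITION 2.1. *If $A_0$ is a cutset of $r$, then $\gamma(r\mid A_0)=1$. In particular, $\gamma(r)=1$ when $r$ is acyclic.*

We next estimate the discount of a cyclic argument.

NOTATION. For $q\ge2$ and $0\le k\le m$, let

$$B(m,q,k)=\frac{\binom mk(q-1)^k}{\Pr[\mathrm{Bin}(m,1-1/q)\ge k]}.$$

This is the quantity in Meshulam's bound for subgrids with $k$ fixed coordinates [6], [3, Theorem 6]. Note that $B(m,q,0)=1$.

LEMMA 2.2. *Let $r$ have at most $m$ I-nodes, each in a cell of size at most $q$.*

1. *If $\tau(r)\le k\le m$, then $\gamma(r)\ge1/B(m,q,k)$.*
2. *If each S-node of $r$ has at most $d$ conditions, none of them its own head, then $\gamma(r)\ge q^{-md/(d+1)}$.*

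*Proof.* For part 1, the case $k=0$ is Proposition 2.1, so let $k\ge1$. Pad $I_r$ with dummy elements to size $m$, and choose a $k$-element subset $F$ that contains a cutset. Order the padded set uniformly at random, and let $T$ be the position of the last element of $F$. No node after position $T$ is unforced. Therefore

$$\gamma(r)\ge\mathbb E\,q^{-T}=\binom mk^{-1}\sum_{t=k}^m\binom{t-1}{k-1}q^{-t}.$$

In independent trials with success probability $1-1/q$, the $k$th success occurs at trial $t$ with probability $(q-1)^k\binom{t-1}{k-1}q^{-t}$. Summing over $t\le m$ gives the claim.

For part 2, a node follows all of its conditions with probability at least $1/(d+1)$, and it is then forced. The expected number of unforced nodes is thus at most $md/(d+1)$. Now apply Jensen's inequality. □

## 3 Semantics

We now read each cell as a random variable, so that a complete set is a joint outcome. The following procedure draws such an outcome from a locally normalized rule-graph, starting from a given consistent set $A_0$.

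The procedure maintains a consistent set $A$ and a number $t_a$ for each I-node $a$. Intuitively, $t_a$ is the probability mass that has been offered to $a$ and refused. A cell is *open* if it is disjoint from $A$. We write $u_\sigma=1-\sum_{a\in\sigma}t_a$.

Choose a uniformly random order $\prec$ of the cells. Set $A=A_0$ and all $t_a=0$. While some cell is open, perform the first applicable step below.

- **Trial.** Suppose some $a$ in an open cell $\sigma$ has $c_a(A)>t_a$. Take the first such $a$ in a fixed listing of $I$, and put $\delta=c_a(A)-t_a$. With probability $\delta/u_\sigma$ the trial succeeds, and $a$ is added to $A$. Otherwise it fails, and $t_a$ is raised to $c_a(A)$.
- **Guess.** Add to $A$ a uniformly random node of the $\prec$-first open cell.

Since $A$ only grows, $t_a\le c_a(A)$ always holds. Local normalization then gives $0<\delta\le u_\sigma$ in each trial. A trial can fail only if $\delta<u_\sigma$, so $u_\sigma$ stays positive. Each failure strictly raises some $t_a$ to $p(b)$ for an S-node $b$ with head $a$, and every other step closes a cell. Hence the procedure stops within $|S|+|\pi|$ steps. Let $X$ be the final set $A$, which is complete.

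**Key Theorem 3.1.** *Let $K$ be a locally normalized rule-graph. For every argument $h$ with $A_0\subseteq I_h$,*

$$\Pr[I_h\subseteq X]\ \ge\ \gamma(h\mid A_0)\prod_{a\in I_h\setminus A_0}p(b_a).$$

*In particular, with $A_0=\emptyset$, one distribution satisfies $\Pr[I_h\subseteq X]\ge\gamma(h)e^{-\omega(h)}$ for all arguments $h$.*

*Proof.* Fix $h$ and $\prec$, and order $I_h$ according to its cells. For $a\in I_h$, put $p_a=p(b_a)$. Put $g_a=1/|\sigma_a|$ if $a$ is unforced given $A_0$, and $g_a=1$ otherwise.

We attach a number $Z$ to each state of the procedure. If $A$ is incompatible with $I_h$, let $Z=0$. Otherwise let

$$Z=\prod_{a\in I_h\setminus A}g_az_a,\qquad z_a=\frac{\max(p_a-t_a,0)}{u_{\sigma_a}}.$$

Initially $Z=\prod_{a\in I_h\setminus A_0}g_ap_a$. At the end, $Z$ is the indicator of the event $I_h\subseteq X$. The number of steps is bounded, so it suffices to show that no step decreases $Z$ in expectation, and then to average over $\prec$.

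This is clear when $Z=0$. Suppose $Z>0$. Then $A$ is compatible with $I_h$, and every $a\in I_h\setminus A$ lies in an open cell and has $p_a>t_a$. A step in a cell disjoint from $I_h$ leaves $Z$ unchanged. So consider a step in $\sigma=\sigma_a$, where $a\in I_h\setminus A$, and write $u=u_\sigma$. The factors belonging to other cells do not change. Local normalization at the consistent set $A\cup I_h$ gives

$$p_a+\sum_{a'\in\sigma\setminus\{a\}}c_{a'}(A)\le1. \tag{1}$$

In particular $z_a\le1$.

- **Case 1.** The step is a trial of some $a'\ne a$. By (1), $u-\delta\ge p_a-t_a>0$. Success makes $Z$ zero. Failure has probability $(u-\delta)/u$ and multiplies $Z$ by $u/(u-\delta)$. The expectation is unchanged.

- **Case 2.** The step is a trial of $a$. Success replaces the factor $g_az_a$ by $1$. If $p_a\le c_a(A)$, success alone contributes $\delta/u\ge z_a\ge g_az_a$ to the expected new factor. If $p_a>c_a(A)$, then (1) gives $u-\delta\ge p_a-c_a(A)>0$, and the expected new factor is
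$$\frac\delta u+\frac{u-\delta}{u}\cdot g_a\frac{p_a-c_a(A)}{u-\delta}\ \ge\ g_a\frac{p_a-t_a}{u}=g_az_a.$$

- **Case 3.** The step is a guess. No trial is available, so each $a'\in I_h\setminus A$ has $c_{a'}(A)=t_{a'}<p_{a'}$. Thus $D_{b_{a'}}\not\subseteq A$ for all such $a'$, which means that $\mathrm{cl}_h(A\cap I_h)=A\cap I_h$. Since $\sigma$ is the first open cell, $A\cap I_h$ contains every node of $I_h$ preceding $a$. It also contains $A_0$, and it does not contain $a$. Hence $a$ is unforced. The expected new factor is $1/|\sigma|=g_a\ge g_az_a$. □

Key Theorem 3.1 says that the discounted values of all arguments are simultaneous lower bounds on the probabilities of their conclusions. Global normalization follows at once.

**Key Theorem 3.2.** *Let $K$ be a locally normalized rule-graph and let $H$ be a set of mutually incompatible arguments. Then*

$$\sum_{h\in H}\gamma(h)\,e^{-\omega(h)}\le1.$$

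*If an argument $r$ is a subgraph of every $h\in H$, then*

$$\sum_{h\in H}\gamma(h\mid I_r)\,e^{-\omega(h)}\le e^{-\omega(r)}.$$

*Proof.* Run the procedure from $A_0=I_r$. The events $I_h\subseteq X$ for $h\in H$ are disjoint. Sum the inequalities of Key Theorem 3.1 and multiply by $e^{-\omega(r)}$. The first statement is the case of empty $r$. □

By Proposition 2.1, Key Theorems 2.3 and 2.4 of [9] are the special case in which $K$ is a knowledge-graph and all members of $H$ are acyclic. With Lemma 2.2, we also obtain bounds on the undiscounted values.

COROLLARY 3.1. *In Key Theorem 3.2, suppose that cells have size at most $q$ and that each $h\in H$ has at most $m$ I-nodes.*

1. *If $\tau(h)\le k\le m$ for all $h\in H$, then $\sum_{h\in H}e^{-\omega(h)}\le B(m,q,k)$.*
2. *If every S-node has at most $d$ conditions, none of them its own head, then $\sum_{h\in H}e^{-\omega(h)}\le q^{md/(d+1)}$.*

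Neither bound depends on the number of cells in $K$, and different arguments may use different cells.

## 4 Optimality

We now ask how large the undiscounted total can be.

NOTATION. Let $M(n,q,k)$ be the supremum of $\sum_{h\in H}e^{-\omega(h)}$. Here $K$ ranges over locally normalized rule-graphs with at most $n$ cells of size at most $q$, and $H$ over sets of mutually incompatible arguments with $\tau\le k$. Let $M^*(n,q,k)$ be the same supremum restricted to knowledge-graphs.

DEFINITION 4.1. *A knowledge-graph is* rigid *if all weights are zero and any two distinct S-nodes with heads in the same cell are mutually exclusive.*

A rigid knowledge-graph is locally normalized.

Our examples share one form. The I-nodes are pairs $(i,s)$, meaning that cell $i$ has state $s\in\{0,\dots,q-1\}$. We choose a set $C$ of words, and a set of cells $P_x(i)$ for each $x\in C$ and each cell $i$. We then introduce an S-node of weight zero with head $(i,x_i)$ and conditions $\{(j,x_j):j\in P_x(i)\}$, merging duplicates. The words of $C$ become mutually incompatible arguments of value one.

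**Key Theorem 4.1.** *Let $q\ge2$ and $1\le k\le n$.*

1. *We have $\binom nk(q-1)^k\le M(n,q,k)\le B(n,q,k)$. If $\varepsilon>0$ and $k\le(1-1/q-\varepsilon)n$, the ratio of these bounds is at most $1/(1-e^{-2\varepsilon^2n})$.*
2. *If $n\ge3k$, then $M^*(n,q,k)\ge\big((q-1)(\lfloor n/k\rfloor-1)\big)^k$. Hence $M^*(n,q,k)=\Theta(n^k)$ for fixed $q$ and $k$.*
3. *If $d+1$ divides $m$, part 2 of Corollary 3.1 holds with equality for some knowledge-graph and some $H$.*

*Proof.* For part 1, the upper bound is Corollary 3.1, and the ratio follows from Hoeffding's inequality. For the lower bound we use the Hamming sphere, the standard example for Meshulam's problem [3]. Let $C$ consist of the words with exactly $k$ nonzero entries. Let $P_x(i)$ be the support of $x$ if $x_i=0$, and the set of all cells otherwise. The support gives a cutset.

Suppose $x_i\ne y_i$. If both are nonzero, the two S-nodes have conflicting conditions in cell $i$. If, say, $y_i=0$, then some cell lies in the support of $y$ but not of $x$, and the conditions conflict there. So S-nodes with conflicting heads are mutually exclusive, which gives local normalization.

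For part 2, take $\ell\ge2$ cells arranged in a ring and one further cell $*$. A word has a nonzero state $s$ at one ring cell $i$, zero at the other ring cells, and $s$ at $*$. For a ring cell $j\ne i$, let $P_x(j)$ be the arc $i,i+1,\dots,j-1$. Let $P_x(*)$ be the whole ring, and let $P_x(i)$ contain all cells except $i$. The node $(i,s)$ alone is a cutset.

To check rigidity, take distinct words with nonzero ring cells $i$ and $i'$. Their S-nodes into $*$ are clearly mutually exclusive. Consider their S-nodes into a ring cell $j$.

- If $i=i'$, the conditions conflict at $i$ when $j\ne i$, and at $*$ when $j=i$.
- If $i\ne i'$ and $j$ is one of these two cells, they conflict at the other.
- If $i,i',j$ are distinct, the two arcs are nested, and they conflict at the first cell of the shorter arc.

This gives $(q-1)\ell$ words. Now take $k$ disjoint copies with $\ell=\lfloor n/k\rfloor-1$, and choose one word in each.

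For part 3, use the parity example of [7]. Split the $m$ cells into blocks of size $d+1$, and let $C$ consist of the words whose sum on every block is zero modulo $q$. Let $P_x(i)$ be the rest of the block of $i$. The graph is rigid and $|C|=q^{md/(d+1)}$. □

The sphere in part 1 violates mutual exclusion. We show next that, for binary cells and fixed $k\ge2$, no knowledge-graph can match it asymptotically.

NOTATION. For binary cells, $\bar a$ denotes the other node in the cell of $a$. Cells of size one are padded with an unused node.

LEMMA 4.1. *$M^*(n,2,k)$ is the largest number of mutually incompatible arguments with $\tau\le k$ in a rigid knowledge-graph with at most $n$ binary cells.*

*Proof.* Let $K$ and $H$ be as in the definition of $M^*(n,2,k)$. For each cell $\{a,\bar a\}$, draw an independent uniform $U\in[0,1]$. Keep an S-node $b$ with head $a$ if $U<p(b)$, and one with head $\bar a$ if $U>1-p(b)$.

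Two kept S-nodes with conflicting heads have probabilities summing to more than one, so they are mutually exclusive. Those with equal heads are mutually exclusive by Definition 2.2. Giving the kept S-nodes weight zero therefore yields a rigid graph. Each $h\in H$ survives with probability $e^{-\omega(h)}$, so in some outcome at least $\sum_he^{-\omega(h)}$ arguments survive. The reverse inequality is immediate. □

This rounding is not available for three states. Arrange five S-nodes of probability $1/2$, with heads in one ternary cell, as a pentagon. Give neighbors different heads and compatible conditions, and make non-neighbors mutually exclusive. The result is locally normalized. A rigid selection keeps at most two of the five, so no random rigid selection keeps each with probability $1/2$. Key Theorem 3.1 needs no such reduction.

DEFINITION 4.2. *A* derivation from $F$ *is a sequence of I-nodes in which each term outside $F$ is the head of an S-node whose conditions all occur earlier.*

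LEMMA 4.2. *In a rigid knowledge-graph, let $z$ be an argument and let $F$ be compatible with $I_z$. Then no term of a derivation from $F$ conflicts with a node of $I_z$.*

*Proof.* Otherwise, let $a$ be the first term that conflicts with some $a'\in I_z$. Then $a\notin F$, so $a$ is the head of an S-node none of whose conditions conflicts with $I_z$. This S-node is not mutually exclusive with the S-node of $a'$ in $z$, contrary to rigidity. □

We also need two standard facts about $k$-uniform hypergraphs. The *$t$-blow-up* of a hypergraph replaces each vertex by a class of $t$ vertices and each edge by all transversals of its classes.

- **(E)** For fixed $k$ and $t$, a hypergraph on $n$ vertices containing no $t$-blow-up of a single edge has $o(n^k)$ edges (Erdős [4]).
- **(B)** If every hypergraph on $n$ vertices avoiding a fixed $\mathcal D$ has at most $(\alpha+o(1))\binom nk$ edges, the same holds for those avoiding a fixed blow-up of $\mathcal D$ (see [5, Section 2]).

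**Key Theorem 4.2.** *For $n\ge2$, $M^*(n,2,1)=n$. For each fixed $k\ge2$, as $n\to\infty$,*

$$M^*(n,2,k)\le\Big(\frac23+o(1)\Big)\binom nk.$$

*For $k=2$ the constant is sharp, so $M^*(n,2,2)=(1/3+o(1))n^2$.*

*Proof.* When $q=2$, the ring in Key Theorem 4.1 does not need the cell $*$, so $M^*(n,2,1)\ge n$. Also $B(n,2,1)=n/(1-2^{-n})<n+1$, and $M^*(n,2,1)$ is an integer by Lemma 4.1.

Now fix $k\ge2$. By Lemma 4.1, we must bound $|H|$ in a rigid graph. Corollary 3.1 allows only $O(n^{k-1})$ members with $\tau<k$, and we discard them. For each remaining $x\in H$, choose a cutset $F_x$ of size $k$. Since $I_x$ can be listed as a derivation from $F_x$, Lemma 4.2 shows that $F_x$ is incompatible with $I_y$ for every other $y\in H$. In particular,

$$y\ne x,\quad a\in F_x,\quad F_x\setminus\{a\}\subseteq I_y\quad\Longrightarrow\quad\bar a\in I_y. \tag{2}$$

Call the set of cells meeting $F_x$ the *site* of $x$.

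*Claim 1: There are at least $|H|-o(n^k)$ distinct sites.*

The sets $F_x$ are distinct edges of a hypergraph on at most $2n$ I-nodes. By (E), all but $o(n^k)$ of them lie in a 3-blow-up of a single edge. Let $F_x=\{a_1,\dots,a_k\}$ lie in such a blow-up, with $a_i$ in the $i$th class, and let $J\subseteq\{1,\dots,k\}$ be non-empty.

At least two edges $F_y$ of the blow-up differ from $F_x$ exactly in the classes indexed by $J$. For $i\in J$, replacing the $i$th node of $F_y$ by $a_i$ gives another edge, so (2) yields $\bar a_i\in I_y$. Thus the set obtained from $F_x$ by flipping the nodes indexed by $J$ lies in two members of $H$. It cannot be a chosen cutset, since each chosen cutset lies in just one member. Hence no other member has the site of $x$, and the claim follows.

Let $\mathcal D$ be the hypergraph with $k-2$ *stem* vertices and four *petal* vertices whose six edges each consist of the stem and two petals. This is the daisy of [2]. In a hypergraph avoiding $\mathcal D$, the pairs completing any given $(k-2)$-set to an edge form a $K_4$-free graph. By Turán's theorem and averaging, there are at most $(2/3+o(1))\binom nk$ edges. By (B) and Claim 1, it now suffices to show that the sites contain no $t$-blow-up of $\mathcal D$, for some $t$ depending only on $k$.

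Suppose they contain one. Choose a member of $H$ for each of its edges. Call it an *$e$-member* if that edge comes from the edge $e$ of $\mathcal D$. Color each edge by the $k$ states in the corresponding cutset, listed by class. For each of the six edges $e$ in turn, apply (E) to its most frequent color and shrink the classes. If $t$ is large enough, we are left with a 2-blow-up in which the cutsets of all $e$-members use the same state $s(e,V)$ in each class $V$ of $e$.

*Claim 2: An $e$-member takes both states on the two cells of each class of $e$. For a petal class $V$, the state $s(e,V)=s(V)$ does not depend on $e$. If $V$ is not in $e$, an $e$-member gives both cells of $V$ the state $1-s(V)$.*

Let $x$ be an $e$-member and $V$ a class of $e$. Moving its cutset node in $V$ to the other cell of $V$ gives the cutset of another $e$-member. By (2), $x$ gives that other cell the state $1-s(e,V)$. This proves the first assertion.

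Next let $V$ be a petal class outside $e$, and let $e'$ arise from $e$ by replacing one petal with $V$. In each class $W$ common to $e$ and $e'$, some cell has state $s(e',W)$ in $x$. By (2), $x$ gives both cells of $V$ the state $1-s(e',V)$. Any two edges of $\mathcal D$ containing $V$ arise in this way from a common $e$, so they use the same state in $V$. This proves the claim.

Let $R$ give state 0 to the first cell and state 1 to the second cell of every stem class. Let $T=\{v_1,v_2,v_3,v_4\}$, where $v_i$ gives state $s(V_i)$ to the first cell of the $i$th petal class $V_i$. For each pair $\{i,j\}$ there is a member $x_{ij}$ whose cutset contains $v_i,v_j$ and lies in $R\cup\{v_i,v_j\}$. By Claim 2, $x_{ij}$ contains all of $R$, and it contains $\bar v_l$ for both $l\notin\{i,j\}$.

List the I-nodes of $x_{ij}$ with $R\cup\{v_i,v_j\}$ first and every other node after its conditions. Record which of the two nodes $\bar v_l$ comes first. There are six pairs and four possible records, so two of these members, say $x$ and $y$, have the same record $\bar v$. Let $L_x$ and $L_y$ be the sets of nodes preceding $\bar v$ in their lists. Both sets are compatible with $R\cup T$.

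*Claim 3: $L_x$ and $L_y$ are compatible.*

Otherwise, let $a$ be the first node of $L_x$ with $\bar a\in L_y$. Neither $a$ nor $\bar a$ lies in $R\cup T$. So the conditions of $a$ in $x$ precede $a$, and the conditions of $\bar a$ in $y$ lie in $L_y$. By the choice of $a$, the two S-nodes are not mutually exclusive. This contradicts rigidity and proves the claim.

Let $N=(L_x\cap L_y)\cup\{\bar v\}$. For a node of $N$ outside $R\cup T$, its S-nodes in $x$ and $y$ have their conditions in $L_x$ and $L_y$ respectively. By Claim 3 and rigidity, these S-nodes coincide, so their conditions lie in $L_x\cap L_y$. The sets $I_x\cap T$ and $I_y\cap T$ are distinct pairs in $T\setminus\{v\}$, so they share exactly one node $v'$.

Hence $N$, in the order of $x$, is a derivation from $R\cup\{v'\}$ that ends in $\bar v$. But the member belonging to the pair $\{v,v'\}$ contains $R$, $v'$ and $v$. This contradicts Lemma 4.2, and the upper bound is proved.

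It remains to construct an example for $k=2$. Split the $n$ cells into three nearly equal, linearly ordered blocks. Let $C$ consist of the binary words with exactly two ones, lying in different blocks. Then $|C|=\lfloor n^2/3\rfloor$. A *tail* of a word is the interval from a one to the end of its block, inclusive. Its *empty block* is the block without a one. Define $P_x(j)$ as follows.

- **Type 1.** If $j$ comes after a one at position $i$ of its own block, $P_x(j)=\{i,\dots,j-1\}$.
- **Type 2.** Otherwise, $P_x(j)$ consists of the cells before $j$ in its block and the cells other than $j$ in the two tails. If $j$ is not in the empty block, that whole block is added.

The two ones form a cutset. Indeed, after them we can list the rest of the tails, then the empty block, and then the remaining cells, each from left to right.

For rigidity, compare the S-nodes of distinct words $x$ and $y$ into a cell $j$.

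- If both have type 1, they coincide or conflict at the first cell of the shorter interval.
- If their types differ, they conflict at the one preceding $j$ in its block.
- Suppose both have type 2 and the empty blocks differ. One of these blocks, say that of $x$, does not contain $j$. The conditions conflict at the one of $y$ in that block.
- Suppose both have type 2 and the empty blocks agree. In some block the ones have positions $i<i'$. Then $i'\ne j$, since both S-nodes have type 2, and the conditions conflict at $i'$.

Thus $M^*(n,2,2)\ge\lfloor n^2/3\rfloor$. □

Key Theorems 4.1 and 4.2 show where mutual exclusion begins to matter. With binary cells, it does not affect the leading term for $k=0$ or $k=1$. For $k=2$, it lowers that term from $n^2/2$ to $n^2/3$.

## 5 Conclusion

Local normalization controls cyclic as well as acyclic reasoning in a finite knowledge-base. One sampling procedure gives every argument at least its discounted value, and acyclic inferences are not discounted at all. This extends both normalization theorems of Santos and Santos and removes their need for mutual exclusion.

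The resulting bound in terms of rule size is attained by knowledge-graphs. The bound in terms of cutset size is asymptotically exact for rule-graphs when $k\le(1-1/q-\varepsilon)n$. For knowledge-graphs with fixed $q$ and $k$, we have determined the order of growth, and the leading constant when $k=1$ or $q=k=2$. The other leading constants remain open. We have not shown that the discount is the best possible for each individual argument.

## References

[1] C. Baier, C. Dubslaff, H. Hermanns, and N. Käfer. On the foundations of cycles in Bayesian networks. arXiv:2301.08608, 2023.

[2] B. Bollobás, I. Leader, and C. Malvenuto. Daisies and other Turán problems. *Combinatorics, Probability and Computing*, 20:743–747, 2011.

[3] D. Ellis. Irredundant families of subcubes. arXiv:1003.2960, 2010.

[4] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

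[5] P. Keevash. Hypergraph Turán problems. In *Surveys in Combinatorics 2011*. Cambridge University Press, 2011.

[6] R. Meshulam. On families of faces in discrete cubes. *Graphs and Combinatorics*, 8:287–289, 1992.

[7] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

[8] T. Rosen, S. E. Shimony, and E. Santos, Jr. Reasoning with BKBs – algorithms and complexity. *Annals of Mathematics and Artificial Intelligence*, 40:403–425, 2004.

[9] E. Santos, Jr. and E. S. Santos. Bayesian knowledge-bases. Technical Report AFIT/EN/TR96-05, Air Force Institute of Technology, 1996.

[10] E. Santos, Jr., E. S. Santos, and S. E. Shimony. Semantics and knowledge acquisition in Bayesian knowledge-bases. In *Proceedings of FLAIRS*, pages 524–528, 2002.

[11] S. E. Shimony, E. Santos, Jr., and T. Rosen. Independence semantics for BKBs. In *Proceedings of FLAIRS*, 2000.

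[12] C. Yakaboski and E. Santos, Jr. Learning the finer things: Bayesian structure learning at the instantiation level. In *Proceedings of AAAI*, 2023. arXiv:2303.04339.
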